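# A Dichotomy for Soft Label Propagation on Directed Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft semi-supervised learning (SSL) predicts a histogram at every vertex of a network from histograms given at some of them. Wasserstein propagation does this by making each label a barycentre of its neighbours' labels. On undirected graphs this is a linear program. However, citation and recommendation data form directed hypergraphs, and existing guarantees assume that the histogram bins lie on a line. We determine exactly which ground costs can be propagated along directed hyperedges. If the cost matrix is Monge in some order of the bins, then a solution can be found in near-linear time, is non-expansive in the given labels, and generalises at a rate independent of the hypergraph. For every other cost matrix all three properties fail: propagation is PPAD-complete at constant accuracy, is exponentially unstable on acyclic hypergraphs, and admits no such generalisation bound even with one trainable label. For the Wasserstein-1 loss, the tractable costs are exactly those of points on a line.

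## 1 Introduction

Label propagation (Zhu et al., 2003) is a basic method of graph-based SSL. It asks every unlabelled vertex to carry the average of its neighbours' labels. Solomon et al. (2014) extended it to histograms using optimal transport, and Gao et al. (2019) extended their method to hypergraphs. Both minimise a convex energy.

However, influence in real networks often runs one way. Yadati et al. (2021) therefore posed soft SSL on directed hypergraphs and proposed a graph neural network (GNN) trained with a Wasserstein loss. Their generalisation bound, like that of Gao et al., places the bins on a line, while their experiments use equidistant bins. This leaves two questions. Can soft labels be propagated along directed hyperedges? And is the line a convenience or a necessity?

We answer both questions for every cost matrix.

- For Monge costs we give an exact near-linear algorithm, with stability and generalisation bounds that hold on every directed hypergraph (Sections 3.3 and 4.1).
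- We prove that barycentres for any other cost can add and subtract. Propagation is then PPAD-complete, and both bounds fail unconditionally (Theorem 1). Three equidistant bins are already on the hard side.
- We extend the hardness to almost undirected networks, to hyperedges that charge for their worst member, and to quadratic barycentres in the plane with unrestricted support (Section 5).

## 2 Related Work

**Graph-based soft SSL:** Solomon et al. (2014) reduce undirected propagation on the line to scalar problems, one for each quantile. Gao et al. (2019) use this reduction to prove algorithmic stability. Our positive result combines the same reduction with monotone fixed-point iteration (Tarski, 1955; Topkis, 1979). The main new result is the converse.

**Wasserstein barycentres:** A single barycentre is NP-hard to compute when the dimension grows (Altschuler & Boix-Adserà, 2022), and is Hölder stable under regularity assumptions (Carlier et al., 2024). In our main theorem the bins are fixed, and in the hard instances each barycentre is a linear program of constant size. The difficulty comes from the directions.

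**Equilibrium computation:** Simulating arithmetic by best responses goes back to Daskalakis et al. (2009). We reduce from the Pure-Circuit problem of Deligkas et al. (2022). The closest model is the personalised equilibrium of Kintali et al. (2013), in which each player chooses its own coupling of the mixed strategies. They prove PPAD-hardness with payoffs chosen by the reduction. Here one arbitrary matrix is prescribed and must be used on every arc. For hard labels, Lolakapuri et al. (2019) find equilibria in polynomial time on trees and products of paths. With soft labels and directions, only paths remain tractable.

**Dichotomies:** Classifications by cost are known for optimisation problems, including minimum 0-extension (Hirai, 2016) and Max-CSP with fixed values, where Monge matrices also mark the boundary (Deineko et al., 2008). Our proof uses the bounded faces of the dual transport polyhedron, which Develin & Sturmfels (2004) studied as tropical polytopes.

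## 3 Method

We first describe the labels and the propagation problem, and then give an algorithm for Monge costs.

### 3.1 Labels and costs

Labels are histograms in the simplex $\Delta$ on bins $\{1,\dots,F\}$, with $F\ge2$. A *cost matrix* $C$ is a symmetric rational $F\times F$ matrix with zero diagonal and positive entries elsewhere. Its largest entry is $D$. The transport cost is

$$W(\mu,\nu)=\min_{\pi}\sum_{x,y}C(x,y)\pi(x,y),$$

where $\pi$ ranges over couplings of $\mu$ and $\nu$. If $C$ is the $p$th power of a metric, then $W=W_p^p$. Up to scaling and an additive constant, the matrix in the experiments of Yadati et al. is the *uniform cost* $C(x,y)=\mathbf 1[x\ne y]$.

We call $C$ *Monge* if the bins can be ordered so that

$$C(x,y)+C(x',y')\le C(x,y')+C(x',y)\qquad\text{for all }x<x',\ y<y'. \tag{1}$$

For $x<y<z$, inequality (1) gives $C(x,y)+C(y,z)\le C(x,z)$. Hence a Monge metric embeds isometrically in the line. Conversely, line metrics satisfy (1).

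### 3.2 Propagation on directed hypergraphs

A *network* is a directed graph with positive rational weights $w_{uv}$ and a set of *seeds*, whose rational labels are given. Every other node has an incoming arc. Write $N$ for the number of nodes and arcs. Given labels $(\mu_u)$, the loss of a non-seed $v$ is

$$L_v(\mu)=\frac{\sum_u w_{uv}W(\mu,\mu_u)}{\sum_u w_{uv}}.$$

The labels form an *$\varepsilon$-solution* if $L_v(\mu_v)\le\min_\mu L_v(\mu)+\varepsilon$ at every non-seed. A *solution* has $\varepsilon=0$, so each label is a barycentre of the labels that point to it.

With symmetric weights, any minimiser of the energy $\sum w_{uv}W(\mu_u,\mu_v)$ is a solution. This is undirected Wasserstein propagation. The energy depends only on $w_{uv}+w_{vu}$, so it cannot express directions, whereas the local condition can.

A directed hypergraph has weighted hyperedges $(t,h)$ with tail $t$ and head $h$. Following the idea of Yadati et al., we make each hyperedge a node. It receives equal weights from its tail and points to every vertex of its head. This gives a network. Conversely, a hyperedge with a single tail vertex copies that vertex's label. So every network arises from a directed hypergraph, up to a constant factor in $\varepsilon$.

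**Example application:** Vertices are authors and labels are topic histograms. A citation is a hyperedge from the cited authors to the citing authors.

### 3.3 The quantile sweep

Suppose that $C$ is Monge, and order the bins as in (1). For an assignment $y$ of one bin to each node, let $b_v(y)$ be the smallest minimiser of $x\mapsto\sum_u w_{uv}C(x,y_u)$.

The map $b_v$ is nondecreasing. Indeed, $b_v(y)$ is strictly better than every smaller bin, and by (1) it remains so when $y$ increases.

Let $Q_\mu(\tau)=\min\{x:\mu(\{1,\dots,x\})\ge\tau\}$. For $\tau\in(0,1]$, give each seed $u$ the bin $Q_{\mu_u}(\tau)$, and let $X(\tau)$ be the least fixed point of $b$ with these seed values. The *sweep* assigns to $v$ the law of $X_v(\tau)$ for uniform $\tau$.

## 4 Theoretical Analysis: The Dichotomy

We first analyse the sweep. We then describe the corners of $W$, use them to classify cost matrices, and turn the classification into arithmetic. The main result is Theorem 1. Throughout, $C$ is fixed and implicit constants may depend on it.

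We measure stability in the Kolmogorov distance $d_K$, the largest difference between cumulative distribution functions. For generalisation, we declare the labels $\Theta\in\Delta^k$ of $k$ seeds to be trainable, and write $f_\Theta(v)$ for the propagated label of $v$. The training data are $m$ independent pairs $(v,y)$ from an arbitrary distribution on nodes and labels. The risk is $R(\Theta)=\mathbb E\,W(f_\Theta(v),y)$, and $R_{\rm emp}$ is its sample version.

### 4.1 Monge costs

**Lemma 1.** *If $C$ is Monge, the following hold on every network.*

*(a) The sweep is a solution and can be computed in $O(N\log N)$ arithmetic operations.*

*(b) If every seed label moves by at most $\gamma$ in $d_K$, then so does every label of the sweep.*

*(c) With probability at least $1-\delta$,*

$$\sup_\Theta|R(\Theta)-R_{\rm emp}(\Theta)|\le\frac{2D}{m}+D\sqrt{\frac{kF\log(Fm+1)+\log(2/\delta)}{2m}}.$$

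*Proof.* (a) The least fixed point is nondecreasing in the seed values. Hence $X_v$ is nondecreasing and is the quantile function of its law. For Monge costs the quantile coupling is optimal (Hoffman, 1963). So $L_v(\mu)$ is proportional to

$$\int_0^1\sum_u w_{uv}\,C\big(Q_\mu(\tau),X_u(\tau)\big)\,d\tau,$$

and $X_v(\tau)$ minimises the integrand for every $\tau$.

To compute $X$, sort the jumps of the seed quantiles and start all non-seeds at bin 1. Process the levels in increasing order. At each level, apply the updates $y_v\leftarrow b_v(y)$ until nothing changes. Values only increase and never exceed the current least fixed point, so they reach it. Each node increases at most $F-1$ times overall, and each increase updates $F$ running sums per outgoing arc.

(b) We have $d_K(\mu,\mu')\le\gamma$ exactly when $Q_\mu(\tau)\le Q_{\mu'}(\tau+\gamma)$ and $Q_{\mu'}(\tau)\le Q_\mu(\tau+\gamma)$ for all $\tau\in(0,1-\gamma]$. These inequalities pass from the seeds to the least fixed points.

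(c) Round the cumulative values of $\Theta$ down to multiples of $1/(Fm)$. This leaves at most $(Fm+1)^{kF}$ parameters. By (b), each prediction moves by at most $1/m$ in total variation, so each loss moves by at most $D/m$. Apply Hoeffding's inequality and a union bound. ∎

### 4.2 Corners of the transport cost

Let $\mathcal P$ be the polyhedron of pairs $(\varphi,\psi)$ with $\varphi(1)=0$ and $\varphi(x)+\psi(y)\le C(x,y)$. It contains no line. By duality, $W(\mu,\nu)$ is the maximum of $\langle\varphi,\mu\rangle+\langle\psi,\nu\rangle$ over its vertices.

The *tight graph* of a point of $\mathcal P$ joins row $x$ to column $y$ when their constraint is an equality. The smallest face containing the point has dimension one less than the number of components. So vertices have connected tight graphs, and interior points of edges have two components.

If a component is a single row or column, its potential can be lowered indefinitely. Along a bounded edge, therefore, the components have row sets $A,A^c$ and column sets $B,B^c$, all nonempty. The edge has direction $(\mathbf 1_A,-\mathbf 1_B)$, up to the normalisation of $\varphi$.

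We call $(A,B)$ a *ridge* and $A$ a *cut*. Since $C$ is symmetric, $B$ is also a cut. We identify a cut with its complement and regard it, up to sign, as the functional $z\mapsto z(A)$ on $Z=\{z\in\mathbb R^F:\sum_xz_x=0\}$. Distinct cuts are never proportional.

**Lemma 2.** *Let $\mu^0$ be rational with full support.*

*(a) For each ridge $(A,B)$ there is a rational $\nu^0$ with full support and $\nu^0(B)=\mu^0(A)$ such that, near $(\mu^0,\nu^0)$,*

$$W(\mu,\nu)=\text{an affine function}+c\,|\mu(A)-\nu(B)|,\qquad c>0.$$

*(b) Up to a constant, every rational linear function agrees near $\mu^0$ with a nonnegative rational combination of functions $W(\cdot,\nu_j)$, with each $\nu_j$ rational.*

*(c) The cuts span the dual of $Z$.*

*(d) For any $\mu,\nu\in\Delta$, if $\mu(A)\ne\nu(B)$ for all ridges, then $W(\cdot,\nu)$ is affine near $\mu$.*

The proof is in Appendix A.1. Parts (a) and (b) let a node copy one number from a neighbour, while seeds cancel the rest of that neighbour's influence. The next lemma identifies the relations among such numbers.

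**Lemma 3.** *If $C$ is not Monge, at least one of the following holds.*

*(i) The cuts are linearly dependent.*

*(ii) There is a set $Y=\{o,a_1,a_2,a_3\}$ of four bins with $C(a_i,a_j)=C(a_i,o)+C(o,a_j)$ for $i\ne j$. Moreover, every bin $x\notin Y$ has an $x'\in Y$ with $C(x',y)<C(x,y)$ for all $y\in Y$.*

The proof is in Appendix A.2. The uniform cost on three bins falls under (i), with the three singletons as cuts. The path metric of a branching tree falls under (ii).

### 4.3 Barycentres perform arithmetic

Write $\operatorname{cl}(s)=\max(-1,\min(1,s))$. A *register* is an injective rational affine map $r:[-1,1]\to\Delta$. A *gadget* for a function $f$ is an acyclic network with its own seeds, some input nodes and one output node. Each input and the output has a register, and we require two properties.

- **(G1)** For arbitrary input labels, every solution has its output on the output register.
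- **(G2)** If the inputs lie on their registers with parameters $s_1,s_2,\dots$, then the solution is unique and the output has parameter $f(s_1,s_2,\dots)$.

Gadgets compose, and seeds provide rational constants.

**Lemma 4.** *If $C$ is not Monge, there is a register $r$ and there are gadgets for $-s$ and $\operatorname{cl}(s+s')$ whose inputs and outputs all use $r$.*

The proof is in Appendix A.3. A node copies two numbers from two neighbours, and a relation from Lemma 3 forces a third number to equal minus their sum.

### 4.4 Putting everything together

**Lemma 5** (Deligkas et al., 2022). *The following problem is PPAD-complete. We are given variables and gates, with each variable the output of exactly one gate and an input of at most one. We must assign values in $\{0,1,\bot\}$ that satisfy every gate:*

- *NOT$(u\to w)$: if $u\in\{0,1\}$, then $w=1-u$.*
- *NOR$(u,v\to w)$: $w=1$ if $u=v=0$, and $w=0$ if $u=1$ or $v=1$.*
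- *PURIFY$(u\to v,w)$: at least one of $v,w$ is in $\{0,1\}$, and $v=w=u$ if $u\in\{0,1\}$.*

**Theorem 1.** *Let $C$ be any cost matrix. If $C$ is Monge, propagation is fast, stable and generalises as in Lemma 1. Otherwise there are $\varepsilon,c>0$, depending only on $C$, for which the following hold.*

*(a) Finding an $\varepsilon$-solution is PPAD-complete. This holds for networks of bounded degree whose weights and seed labels come from a fixed finite set.*

*(b) For every $n$ there is an acyclic network of size $O(n)$ in which moving one seed label by at most $2^{1-n}$ in $d_K$ moves some label of the unique solution by at least $c$.*

*(c) For every $m$ there is an acyclic network of size $O(m)$ with one trainable seed such that every learner given $m$ samples has expected risk at least $c$ on some distribution with $\min_\Theta R(\Theta)=0$.*

*For the loss $W_1$, the first alternative holds exactly when the bins embed isometrically in $\mathbb R$.*

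*Proof.* (a) Membership in PPAD is shown in Appendix A.4. For hardness, put $h(s)=\operatorname{cl}(2s)$ and $P(s)=\operatorname{cl}(h(s)+1)$. Lemma 4 gives gadgets for

$$f_{\rm NOT}=-h(s),\qquad f_{\rm NOR}=h\big(\tfrac12-\operatorname{cl}(P(s)+P(s'))\big),\qquad f_\pm=h\big(h(\operatorname{cl}(s\pm\tfrac14))\big).$$

Read $s\ge\frac12$ as 1, read $s\le-\frac12$ as 0, and read other values as $\bot$. Whenever a NOT or NOR gate prescribes a bit, its function equals $+1$ or $-1$ accordingly. For PURIFY, we have $f_+=1$ when $s\ge0$ and $f_-=-1$ when $s\le0$. Both equal the sign of $s$ when $|s|\ge\frac12$. So every gate remains satisfied if its outputs have error at most $\frac12$.

For $\mu\in\Delta$, let $\operatorname{val}(\mu)$ be the parameter of the Euclidean nearest point of $r$. This map is continuous, and so is $L_v(\mu_v)-\min L_v$ as a function of all labels. There are only four gadgets, so compactness gives the following two constants.

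1. There is $\gamma>0$ such that, in any $\gamma$-solution of a gadget whose inputs are within $\gamma$ of $r$, the value of the output is within $\frac12$ of $f$ applied to the input values. Otherwise a convergent sequence of counterexamples would contradict (G2).
2. There is $\varepsilon\in(0,\gamma]$ such that, for arbitrary inputs, every $\varepsilon$-solution has its output within $\gamma$ of $r$. Otherwise we would contradict (G1).

Now replace each gate of an instance by its gadgets. Every variable is an output node, so in an $\varepsilon$-solution it lies within $\gamma$ of $r$. By the first statement, the values satisfy every gate.

(b) We have $\max(s,0)=\operatorname{cl}(\operatorname{cl}(s-1)+1)$. So there are gadgets for $|s|$ and for $G(s)=h(h(|s|-\frac34))$. The map $G$ sends each of $[\frac12,1]$ and $[-1,-\frac12]$ onto $[-1,1]$.

Start from a seed $r(s)$, chain copies of $G$, and attach outputs $h(G^j(s))$ for $0\le j<n$. Taking successive preimages shows that every pattern in $\{-1,1\}^n$ occurs for some rational $s$. Two of these $2^n$ parameters differ by at most $2^{2-n}$, so their labels differ by at most $2^{1-n}$. Some output then changes from $r(1)$ to $r(-1)$.

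(c) Use the same network with $n=2m$. Draw a uniform sign pattern $\sigma$. Let $v$ be a uniform output node, with label $r(\sigma_v)$. Some seed label has zero risk. A test node is unseen with probability at least $\frac12$, and its sign is then independent of the sample. Averaged over $\sigma$, the risk of any learner is therefore at least

$$\tfrac14\min_\mu\big[W(\mu,r(1))+W(\mu,r(-1))\big]>0.\qquad∎$$

In particular, for a non-Monge cost no family of polynomial-size, finite-precision GNNs produces $\varepsilon$-solutions on all inputs, unless PPAD has polynomial-size circuits. A small constant amount of Sinkhorn regularisation does not help: a regulariser of strength $\lambda$ changes $L_v(\mu_v)-\min L_v$ by at most $2\lambda\log F$.

## 5 Other Propagation Models

The hardness persists under three natural changes to the model. The second replaces the loss by the weighted average of $\max_{u\in t}W(\mu,\mu_u)$ over hyperedges $(t,h)$ with $v\in h$, in the spirit of Hein et al. (2013). We call this the *max model*.

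**Theorem 2.**

*(a) Let $C$ be a metric that does not embed in the line, and let $\eta>0$. For some $\varepsilon>0$, finding an $\varepsilon$-solution is PPAD-hard even when $w_{uv}\le(1+\eta)w_{vu}$ for all $u,v$.*

*(b) In the max model, every cost matrix with $F\ge3$ is PPAD-hard at some constant accuracy, even with tails of size at most two. For $F=2$, an $\varepsilon$-solution can be found in time polynomial in the input size and $1/\varepsilon$.*

*(c) Let labels be probability measures on $\mathbb R^d$, $d\ge2$, with loss $W_2^2$ and no prescribed bins. For some constant $\varepsilon>0$, finding a finitely supported $\varepsilon$-solution is PPAD-hard.*

The proofs are in Appendix A.5. Part (a) contrasts with $\eta=0$, where a linear program suffices.

## 6 Conclusion

We have classified soft label propagation on directed hypergraphs over all cost matrices. The Monge condition decides its complexity, its stability and its generalisation. For $W_1$, it is exactly the assumption that the bins lie on a line.

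The negative results are worst-case statements about the propagation problem, and we have not made $\varepsilon$ explicit. They do not prevent a trained GNN from predicting well on a particular dataset. The best accuracy attainable in polynomial time remains open.

## References

- J. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.
- G. Carlier, A. Delalande and Q. Mérigot. Quantitative stability of barycenters in the Wasserstein space. *Probab. Theory Relat. Fields*, 2024.
- C. Daskalakis, P. Goldberg and C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.
- V. Deineko, P. Jonsson, M. Klasson and A. Krokhin. The approximability of MAX CSP with fixed-value constraints. *J. ACM*, 2008.
- A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022.
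- M. Develin and B. Sturmfels. Tropical convexity. *Doc. Math.*, 2004.
- K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.
- T. Gao, S. Asoodeh, Y. Huang and J. Evans. Wasserstein soft label propagation on hypergraphs: Algorithm and generalization error bounds. *AAAI*, 2019.
- A. Godard. Tree metrics and their Lipschitz-free spaces. *Proc. AMS*, 2010.
- M. Hein, S. Setzer, L. Jost and S. Rangapuram. The total variation on hypergraphs. *NeurIPS*, 2013.
- H. Hirai. Discrete convexity and polynomial solvability in minimum 0-extension problems. *Math. Program.*, 2016.
- A. Hoffman. On simple linear programming problems. In *Convexity*, AMS, 1963.
- S. Kintali, L. Poplawski, R. Rajaraman, R. Sundaram and S.-H. Teng. Reducibility among fractional stability problems. *SIAM J. Comput.*, 2013.
- P. Lolakapuri, U. Bhaskar, R. Narayanam, G. Parija and P. Dayama. Computational aspects of equilibria in discrete preference games. *IJCAI*, 2019.
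- J. Solomon, R. Rustamov, L. Guibas and A. Butscher. Wasserstein propagation for semi-supervised learning. *ICML*, 2014.
- A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific J. Math.*, 1955.
- D. Topkis. Equilibrium points in nonzero-sum n-person submodular games. *SIAM J. Control Optim.*, 1979.
- N. Yadati, T. Gao, S. Asoodeh, P. Talukdar and A. Louis. Graph neural networks for soft semi-supervised learning on hypergraphs. *PAKDD*, 2021.
- X. Zhu, Z. Ghahramani and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

## A Appendix

Sections A.1–A.3 prove Lemmas 2–4. Section A.4 proves membership in PPAD, and Section A.5 proves Theorem 2.

### A.1 Corners: proof of Lemma 2

(a) Take a rational point $(\varphi,\psi)$ inside the edge. Let $\pi^0$ spread each $\mu^0(x)$ evenly over the tight pairs in row $x$, and let $\nu^0$ be its second marginal. Then $\nu^0$ has full support and $\nu^0(B)=\mu^0(A)$.

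Let $c_+$ and $c_-$ be the smallest slacks $C(x,y)-\varphi(x)-\psi(y)$ on $A\times B^c$ and on $A^c\times B$. Both are positive. Put $t=\mu(A)-\nu(B)$. Every coupling satisfies $\pi(A\times B^c)-\pi(A^c\times B)=t$, so

$$W(\mu,\nu)\ge\langle\varphi,\mu\rangle+\langle\psi,\nu\rangle+c_+\max(t,0)+c_-\max(-t,0).$$

Equality holds near $(\mu^0,\nu^0)$. To see this, put mass $|t|$ on the appropriate pair of smallest slack. The remaining marginals balance within each component. They can be met by a small change of $\pi^0$ along spanning trees of the components, where $\pi^0$ is positive. This proves (a) with $c=(c_++c_-)/2$.

(b) At a vertex $(\varphi,\psi)$ the tight graph is connected. The same construction gives a $\nu$ with $W(\cdot,\nu)=\langle\varphi,\cdot\rangle+\text{const}$ near $\mu^0$. It remains to show that these $\varphi$ positively span the dual of $Z$.

If they do not, some nonzero $z\in Z$ has $\langle\varphi,z\rangle\ge0$ at every vertex. Then $W(\mu^0+tz,\nu)\ge W(\mu^0,\nu)$ for all $\nu$ and all small $t>0$. Taking $\nu=\mu^0+tz$ makes the left side zero and the right side positive, a contradiction.

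(c) The vertices of a polyhedron are connected by its bounded edges. So if a nonzero $z\in Z$ vanishes on every cut, $\langle\varphi,z\rangle$ is the same at all vertices. One of $\pm z$ then gives the contradiction in (b).

(d) If two vertices are optimal at $(\mu,\nu)$, the optimal face contains a bounded edge. The objective is constant along it, so $\mu(A)=\nu(B)$ for its ridge. Under the hypothesis the optimal vertex is therefore unique, and it remains optimal nearby. ∎

### A.2 Classification: proof of Lemma 3

Suppose that (i) fails. By Lemma 2(c), the cuts $A_1,\dots,A_{F-1}$ form a basis. Let $\mu^0$ be uniform.

**Step 1: the cuts come from a tree.** This step is a finite form of the link between trees and $\ell_1$ transport norms (Godard, 2010). On $Z$ define the norm

$$\|z\|=\min\Big\{\sum_{x\ne y} f_{xy}C(x,y):\ f\ge0,\ z=\sum_{x\ne y}f_{xy}(\delta_x-\delta_y)\Big\}.$$

For small $z$ we have $W(\mu^0+z,\mu^0)=\|z\|$. Indeed, every coupling gives such an $f$, and a small $f$ extends to a coupling by filling in the diagonal.

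By Lemma 2(d) and homogeneity, the norm is linear on each orthant of the coordinates $z(A_j)$. Hence $\|z\|=\sum_jc_j|z(A_j)|$ for some $c_j>0$.

The unit ball is also the convex hull of the vectors $(\delta_x-\delta_y)/C(x,y)$, so its vertex on the $j$th axis has this form. This gives a pair $\{x_j,y_j\}$ that is separated by $A_j$ and by no other cut, with $c_j=C(x_j,y_j)$. The $F-1$ vectors $\delta_{x_j}-\delta_{y_j}$ are independent, so the pairs form a spanning tree. Each $A_j$ is a side of its $j$th edge. Writing $d$ for the weighted tree distance, we obtain

$$C(x,y)\ge\|\delta_x-\delta_y\|=d(x,y),\quad\text{with equality on tree edges.} \tag{2}$$

**Step 2: level sets are cuts.** Fix bins $a\ne b$ and put $g=C(\cdot,a)-C(\cdot,b)$. Let $H=\{g>\theta\}$ be nonempty and proper. Put $t=\mu^0(H)$ and $\nu=t\delta_b+(1-t)\delta_a$. An optimal coupling sends to $b$ the mass $t$ on which $g$ is largest, so

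$$W(\mu,\nu)=\langle C(\cdot,a),\mu\rangle-t\min g-\int_{\min g}^{\infty}\min\big(t,\mu\{g>\theta'\}\big)\,d\theta'.$$

Near $\mu^0$ this is an affine function minus a positive multiple of $\min(t,\mu(H))$. It has a corner along the hyperplane $\mu(H)=t$. By Lemma 2(d), that hyperplane is parallel to the kernel of a cut. So $H$ is a side of a tree edge.

**Step 3: the tree is not a path.** Suppose that it is, and order the bins along it. For $a<b$, the proper nonempty superlevel sets of $g$ are nested, and each is an initial or a final segment. Since $g(a)<g(b)$, one of them is final, so all are final. Thus $g$ is nondecreasing. This is (1), contrary to assumption.

**Step 4: a branching vertex gives (ii).** Let $o$ have tree neighbours $a_1,a_2,a_3$. An edge separates at most one $a_i$ from $o$. By Step 2, for each $g$ at most one $a_i$ has $g(a_i)>g(o)$, and at most one has $g(a_i)<g(o)$.

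Put $k_{ij}=C(a_i,a_j)-C(a_i,o)-C(o,a_j)$, which is nonnegative by (2).

- For $g=C(\cdot,a_1)-C(\cdot,a_3)$ we have $g(a_1)<g(o)<g(a_3)$. Hence $0=g(a_2)-g(o)=k_{12}-k_{23}$. By symmetry, all $k_{ij}$ have a common value $k$.
- For $g=C(\cdot,a_1)-C(\cdot,o)$ we have $g(a_2)=g(a_3)=g(o)+k$. Hence $k=0$.

So $C=d$ on $Y$. For $x\notin Y$, let $x'$ be the nearest point of $Y$ in the tree. Then $C(x,y)\ge d(x,y)>d(x',y)=C(x',y)$ for every $y\in Y$. ∎

### A.3 Gadgets: proof of Lemma 4

We ignore the normalisation of $L_v$, which does not affect minimisers. We use two standard facts.

- **(F1)** If a convex function agrees, near a compact convex set $S$, with a function whose set of minimisers is $S$, then its own set of minimisers is $S$.
- **(F2)** A convex piecewise affine $\Phi$ on $\Delta$ grows at least linearly away from its set $S$ of minimisers. So for large $K$, the minimisers of $K\Phi+\Psi$ are those of $\Psi$ on $S$. One $K$ works for all $\Psi$ with a given Lipschitz constant.

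The functions $W(\cdot,\nu)$ are Lipschitz uniformly in $\nu$.

We construct three registers $r_1,r_2,r_3$. For each $\{i,j,l\}=\{1,2,3\}$ we construct a gadget with inputs on $r_i,r_j$ that writes $\operatorname{cl}(-s-s')$ on $r_l$. It has a middle node and an output node.

These gadgets suffice. Setting $s'=0$ moves a number between registers and negates it. The route $1\to2\to3\to1$ therefore computes $-s$ on $r_1$. To add, move $s$ to $r_2$ and $s'$ to $r_3$, and apply the gadget that writes on $r_1$.

**Case (i).** Take a minimal dependent family of cuts $A_1,\dots,A_q$. Then $q\ge3$, and

$$\sum_{h=1}^q\alpha_hz(A_h)=0\quad\text{on }Z \tag{3}$$

with nonzero rational $\alpha_h$. Let $\mu^0$ be uniform. For $i\le3$, choose a ridge $(A_i,B_i)$ and let $\nu_i^0$ be given by Lemma 2(a).

Lemma 2(a,b) has the following consequence. Let $\rho$ be rational with full support, let $A$ be a cut, and let $t$ be rational and close to $\rho(A)$. Then seeds can supply the loss $|\mu(A)-t|$, up to a constant, on a neighbourhood of $\rho$ that does not depend on $t$. Below, $\delta>0$ is a rational number small enough for all these local formulas to apply.

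*Registers.* Complete $B_i$ to a basis of cuts. Let $r_i(s)$ agree with $\nu_i^0$ on the other basis cuts $B'$, and set

$$r_i(s)(B_i)=\nu_i^0(B_i)+\delta s/\alpha_i.$$

Seeds supply a loss $\Phi_i$ which, near $\nu_i^0$ and up to a constant, equals

$$|\nu(B_i)-r_i(1)(B_i)|+|\nu(B_i)-r_i(-1)(B_i)|+\sum_{B'}|\nu(B')-\nu_i^0(B')|.$$

By (F1), its set of minimisers is exactly the segment $r_i$.

*Middle node.* Remove $A_l$ from $A_1,\dots,A_q$ and complete the rest to a basis of cuts. Add arcs from the two inputs $\nu,\nu'$, and add seeds that cancel the affine parts of their costs. With further seeds, and for inputs on their registers, the loss near $\mu^0$ is a constant plus

$$|\mu(A_i)-\nu(B_i)|+|\mu(A_j)-\nu'(B_j)|+\sum_{\text{other basis cuts }A}|\mu(A)-\mu^0(A)|.$$

For $\nu=r_i(s)$ and $\nu'=r_j(s')$, this vanishes at exactly one point $\mu^*=\mu^0+z$, and $z=O(\delta)$. By (F1), $\mu^*$ is the unique barycentre. We have $\alpha_iz(A_i)=\delta s$, $\alpha_jz(A_j)=\delta s'$ and $z(A_h)=0$ for $h>3$. So (3) gives $\alpha_lz(A_l)=-\delta(s+s')$.

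*Output node.* Give it the loss $K\Phi_l$, an arc from the middle node, and seeds that cancel the affine part of that arc's cost near $\nu_l^0$. Here Lemma 2(a) applies because $W$ is symmetric. For large $K$, (F2) confines the output to $r_l$ whatever the middle label is, which gives (G1). When the middle label is $\mu^*$, the loss at $r_l(t)$ is a constant plus a positive multiple of

$$|r_l(t)(B_l)-\mu^*(A_l)|=\frac{\delta}{|\alpha_l|}\,|t+s+s'|.$$

Its unique minimiser is $t=\operatorname{cl}(-s-s')$, which gives (G2).

**Case (ii).** Moving mass from $x\notin Y$ to $x'$ strictly lowers the cost to every label supported on $Y$. So barycentres of such labels are supported on $Y$. Write $\mu_h=\mu(a_h)$ and $C_h=C(o,a_h)$. For labels on $Y$,

$$W(\mu,\nu)=\sum_{h=1}^3C_h|\mu_h-\nu_h|.$$

Let $r_i(s)$ put mass $\frac13+\frac s{24}$ on $a_i$ and the rest on $o$. The set of minimisers of $\Phi_i=W(\cdot,r_i(1))+W(\cdot,r_i(-1))$ is the segment $r_i$.

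Consider the region where every $\mu_h<\frac12$. Take a seed with mass $\frac12$ on each of one or two leaves and any remaining mass on $o$. Up to a constant, it supplies $\sum_h\pm C_h\mu_h$, with minus signs at those leaves. These are three independent linear functions and their negatives, so seeds supply every linear function in the region.

We can therefore give the middle node, on that region and up to a constant, the loss

$$\big|\mu_i-\tfrac13-\tfrac s{24}\big|+\big|\mu_j-\tfrac13-\tfrac{s'}{24}\big|-\tfrac12\mu_l.$$

Since $\mu_l\le1-\mu_i-\mu_j$, the unique minimiser $\mu^*$ makes both absolute values zero and has $\mu_l^*=\frac13-\frac{s+s'}{24}$. It lies in the region, so it is the unique barycentre by (F1).

The output node has loss $K\Phi_l$ and an arc from the middle node. We have $W(r_l(t),\mu^*)=\frac{C_l}{24}|t+s+s'|+\text{const}$. As before, (F2) gives (G1) and (G2). ∎

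### A.4 Membership in PPAD

Map each label $\mu_v$ of a non-seed to the minimiser $T_v$ of $L_v(\rho)+\|\rho-\mu_v\|_2^2$ over $\Delta$. This is a convex quadratic program in the couplings, so $T$ is computable in polynomial time. By strong convexity, $T$ is Hölder continuous with exponent $\frac12$, uniformly over networks. Finding an approximate fixed point of such a map is in PPAD (Etessami & Yannakakis, 2010).

The vector $2(\mu_v-T_v)$ is a subgradient at $T_v$ of $L_v$ restricted to $\Delta$. So labels with $\|T_v-\mu_v\|_2\le\gamma$ for all $v$ form an $O(\gamma)$-solution. Exact solutions exist by Brouwer's theorem. ∎

### A.5 Other models: proof of Theorem 2

**(a) Almost undirected networks.** We may take $\eta$ rational. Start with a hard network from Theorem 1, with accuracy $\varepsilon_0$ and incoming weights normalised to sum to one. Replace each arc $u\to v$ of weight $w$ by a path $u=x_0,\dots,x_{k+1}=v$. Give $x_i\to x_{i+1}$ the weight $w(1+\eta/2)^{i-k}$, and give the reverse arc this weight divided by $1+\eta$.

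At an inner node, the ratio of the successor's weight to the predecessor's is $\theta=(1+\eta/2)/(1+\eta)<1$. Since $W$ is a metric,

$$L_{x_i}(\mu_{x_i})-L_{x_i}(\mu_{x_{i-1}})\ge\frac{1-\theta}{1+\theta}\,W(\mu_{x_i},\mu_{x_{i-1}}).$$

So in an $\varepsilon$-solution, $W(\mu_{x_k},\mu_u)\le k\varepsilon(1+\theta)/(1-\theta)$. Degrees are bounded, so the reverse arcs entering an original node have total weight $O((1+\eta/2)^{-k})$. Choose $k$ large and then $\varepsilon$ small. The original nodes then form an $\varepsilon_0$-solution.

**(b) The max model.** For $F=2$, labels are numbers in $[0,1]$. The term $\max_{u\in t}|x-x_u|$ equals a constant plus the distance from $x$ to the midpoint of the tail's range. The smallest weighted median of these midpoints minimises the loss and is nondecreasing in the labels. Round it down to a multiple of $\varepsilon/D$ and iterate from zero. After at most $ND/\varepsilon$ changes we reach an $\varepsilon$-solution.

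Now let $F\ge3$. Singleton tails recover our basic model, so we may assume that $C$ is Monge. It suffices to build the gadgets of Lemma 4, since the reduction in Theorem 1(a) then applies unchanged.

Near the uniform histogram $\mu^0$, the quantile coupling moves mass only between adjacent bins. There $W$ is the $\ell_1$ distance in the coordinates $z_j=C(j,j+1)\,(\mu-\mu^0)(\{1,\dots,j\})$. All labels below lie in the $(z_1,z_2)$-plane, and leaving this plane increases every term. We work in a bounded part of the plane and shrink the construction at the end, so that (F1) applies. Four distant seeds $(\pm R,\pm R)$ supply every linear function.

A *signal of type $i$* is a label that moves on a fixed line parallel to the $i$th axis. Its value is $z_i$. We use two kinds of node.

1. Two heavy seeds at the ends of a segment parallel to the $i$th axis confine a node to that segment, by (F2). A light arc from a label $y$ makes the node copy $y_i$, clipped to the segment. This extracts a coordinate as a signal on any parallel line, and it satisfies (G1).
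2. If $y<z<y'$ in both coordinates, then a tail $\{y,y'\}$ supplies
$$\max(\|z-y\|_1,\|z-y'\|_1)=|z_1+z_2-\sigma|+\text{const},\qquad \sigma=\tfrac12(y_1+y_2+y_1'+y_2').$$
Add $|z_1-s|$, using a type-1 signal on a distant line and cancelling its linear part. The unique minimiser is $(s,\sigma-s)$, provided that this point lies strictly between $y$ and $y'$.

With two distant seeds as $y,y'$, the second node computes $z_2=c-s$ for any rational $c$. Its mirror image computes $c+s$. With the type-2 signal $y=(-R,s')$ and the seed $y'=(R,2c)$, it computes $c+s'/2-s$ when $c$ and $R$ are large.

The axes can be exchanged. So we can change the type of a signal, negate it, shift it, and add half of another signal to it. Adding a half twice gives a sum. A final node of the first kind clips the result to the register $r(s)=(s,0)$.

**(c) Unrestricted support.** We reduce from the uniform cost on three bins, with incoming weights summing to one. Regard $\mathbb R^2$ as a subspace of $\mathbb R^d$, and encode a histogram by

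$$E(\mu)=\frac13\sum_{i=1}^3\big[\mu_i\,\delta_{(i,1)}+(1-\mu_i)\,\delta_{(i,0)}\big].$$

The image $\Pi$ of $E$ is the set of all couplings of a uniform variable $U$ on $\{1,2,3\}$ with a Bernoulli$(\frac13)$ variable $V$. Also

$$W_2^2(E(\mu),E(\nu))=\tfrac13\|\mu-\nu\|_1. \tag{4}$$

Indeed, this much mass must move a distance of at least one, and vertical moves suffice. The right side is a multiple of the uniform transport cost.

Encode the seeds by $E$ and multiply all weights by a small rational $\eta$. Give each non-seed two more seeds, of weight $(1-\eta)/2$ each. Their labels $\alpha$ and $\beta$ are the laws of $(2U,0)$ and $(0,2V)$. Gluing couplings and applying the parallelogram law gives

$$\tfrac12W_2^2(\rho,\alpha)+\tfrac12W_2^2(\rho,\beta)=\operatorname{dist}_{W_2}(\rho,\Pi)^2+\mathbb E[U^2+V^2].$$

Let $(\rho_v)$ be a finitely supported $\eta^2$-solution. Such solutions exist, by Section A.4 applied to a fine grid in a box containing the seeds. For each original node, compute a nearest point $E(\mu_v)\in\Pi$ by linear programming, and let $d_v$ be its distance from $\rho_v$. For every non-seed $v$ and every histogram $\mu$,

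$$(1-\eta)d_v^2+\eta\sum_uw_{uv}W_2^2(\rho_v,\rho_u)\le\eta\sum_uw_{uv}W_2^2(E(\mu),\rho_u)+\eta^2. \tag{5}$$

The set $\Pi$ has diameter at most one. So $d_*=\max_vd_v$ satisfies $(1-\eta)d_*^2\le\eta(1+d_*)^2+\eta^2$, which gives $d_*=O(\sqrt\eta)$.

Drop the first term of (5), divide by $\eta$, and replace each $\rho_u$ by $E(\mu_u)$. This replacement changes each squared distance by $O(\sqrt\eta)$. By (4), $(\mu_v)$ is an $O(\sqrt\eta)$-solution for the uniform cost. Theorem 1(a) applies once $\eta$ is a sufficiently small constant. ∎
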